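\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V}
\newcommand{\e}{\mathbf e}
\newcommand{\code}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact Depth Convergence Rates for Residual Neural Networks:\\
Perturbed Hyperbolic Tangents and Fractional Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast residual networks activated by the perturbed hyperbolic tangent converge as their depth $L$ grows. Each block acts on a state in $\R^w$. It may contain any number of neurons, but each inner weight vector and the total size of the outer weights are bounded by one. For every real $s>0$ and every $w\ge d+5$, the worst-case uniform error on the unit ball of $C^s([0,1]^d)$ has exact order
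\[
L^{-(2w+1)s/d},
\]
with no logarithmic factor. The same law holds for every step size and for neural differential equations with time horizon $L$. For $w\ge4$, the metric entropy and the fat-shattering dimension of these networks have exact order $L^{2w+1}$. The construction stores the target in the exponentially small high-frequency part of a block. The matching bound comes from coordinate charts that move with the hidden states.
\end{abstract}

\tableofcontents

\section{Introduction}

The approximation properties of shallow operators built from the perturbed hyperbolic tangent
\begin{equation}\label{eq:g}
g_{q,\lambda}(t)=\frac{e^{\lambda t}-qe^{-\lambda t}}{e^{\lambda t}+qe^{-\lambda t}}
=\tanh\bigl(\lambda t-\tfrac12\log q\bigr),\qquad q,\lambda>0,
\end{equation}
have been studied in detail \cite{Anastassiou}. These operators converge because their neurons become steeper. Santos and Sales \cite{SS} propose that depth can take the place of steepness, and they point to the missing link between the number of layers of a residual network \cite{He} and fractional approximation rates. Their Theorem~3.3 states a polynomial rate in the depth. Its proof, however, bounds the error by a partial sum of a positive series, which does not tend to zero. We do not use that theorem.

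When the number of neurons per layer is fixed, the optimal ReLU rate is $L^{-2s/d}$ \cite{Yarotsky,YZ,Siegel}. This rate transfers to $\tanh$ if the weights are unrestricted \cite{ZLZ}, and the bound of \cite{KM} then excludes anything faster than $L^{-4s/d}$. The dynamical theory of residual networks measures cost differently: it bounds the size of each block and regards depth as time. In that setting density is known \cite{LLS,TG}, and there are upper bounds on the time for ReLU fields \cite{RZ}.

The closest work is that of Cheng, Li, Lin and Shen \cite{CLLS}. They pose the problem of the rate of approximation by flows, identify the minimal time with a sub-Finsler distance, and compute it for ReLU fields on an interval. They also show that a certain ReLU family reaches sufficiently smooth targets in finite time. For an analytic activation of bounded steepness, no finite time suffices for a H\"older ball. To our knowledge, the order of the error has not been determined in this case.

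Three questions therefore remain:
\begin{itemize}
\item \textbf{Rate:} How fast does the error decay with depth at a given fractional smoothness?
\item \textbf{Capacity:} How much information can $L$ bounded blocks hold? The classical bounds that ignore the number of neurons grow at least exponentially with depth \cite{Bartlett}.
\item \textbf{Parameters:} What are the roles of the state dimension, of $\lambda$ and of $q$?
\end{itemize}
We give the following answers:
\begin{itemize}
\item The error has exact order $L^{-(2w+1)s/d}$ when $w\ge d+5$ (Theorem~\ref{thm:main}).
\item The capacity has exact order $L^{2w+1}$ when $w\ge4$ (Theorem~\ref{thm:capacity}).
\item Each further state coordinate adds $2s/d$ to the exponent. In continuous time, the order depends on steepness and depth only through $\lambda L$, and not on $q$ (Corollary~\ref{cor}).
\end{itemize}

Several ingredients are borrowed. Bit extraction is due to \cite{BMM}, its use in approximation to \cite{Yarotsky}, and we distribute bits over scales as in \cite{Siegel}. Storing a stack of digits in a real number follows \cite{Moore,SiegelmannSontag}. Orbits with prescribed symbols are obtained as in the anti-integrable limit \cite{AA}. Counting analytic functions by rounded Taylor coefficients goes back to \cite{KT}. The main new steps are the table operator of Theorem~\ref{thm:table} and the moving charts of Theorem~\ref{thm:entropy}.

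\section{Mathematical Foundations of Bounded Residual Networks}

Fix integers $1\le d\le w$. Vectors carry the Euclidean norm. Unless stated otherwise, constants may depend on $d,w,s,\lambda$ and on constants named in the hypotheses, but on nothing else.

\begin{definition}[Residual Network]
Let $\V$ be the set of finite sums
\begin{equation}\label{eq:V}
V(z)=\sum_i v_i\,g_{q,\lambda}(a_i\cdot z+b_i),\qquad
a_i,v_i\in\R^w,\quad b_i\in\R,\quad |a_i|\le1,\quad\sum_i|v_i|\le1 .
\end{equation}
A \textbf{network of depth} $L\in\mathbb N$ and step $h\in\{1,\frac12,\frac13,\dots\}$ is a composition $\Psi$ of $L/h$ maps $z\mapsto z+hV_j(z)$ with $V_j\in\V$. For $h=0$, it is the time-$L$ map of $\dot z=V_t(z)$, where $t\mapsto V_t\in\V$ is piecewise constant. Its \textbf{output} at $x\in[0,1]^d$ is the last coordinate of $\Psi(x,0)$. The set of output functions is denoted by $\mathcal N_L$.
\end{definition}

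For $h=1$ this is an ordinary residual network with $L$ blocks. A network of depth $L$ is $e^{\lambda L}$-Lipschitz and moves each point by at most $L$. By Gronwall's inequality, a construction may use fields in the uniform closure $\overline\V$ at the price of an arbitrarily small error. The set $\overline\V$ is convex and symmetric. By \eqref{eq:g}, it does not depend on $q$.

\begin{definition}[Error at Fractional Smoothness]
Write $s=k+\vartheta$ with $k\in\mathbb N_0$ and $0<\vartheta\le1$. Let $\mathcal H^s$ be the unit ball of $C^s=C^{k,\vartheta}([0,1]^d)$, and put
\[
E_L=\sup_{f\in\mathcal H^s}\ \inf_{\phi\in\mathcal N_L}\|f-\phi\|_\infty .
\]
\end{definition}

Set $\sigma=2/\lambda$. A \textbf{profile} is a function $F$ that is real on $\R$, holomorphic near the strip $|\Im t|\le\sigma$, and satisfies
\[
\|F\|:=|F(0)|+\sup_{|y|\le\sigma}\int_\R|F'(t+iy)|\,dt<\infty .
\]

\begin{lemma}[Representation of Profiles]\label{lem:rep}
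If $F$ is a profile and $|a|\le1$, then the field $F(a\cdot z)\e_k$ belongs to $C\|F\|\,\overline\V$. If also $a\perp\e_k$, then the shear $z\mapsto z+F(a\cdot z)\e_k$ is a network of depth at most $C(1+\|F\|)$ with fields in $\overline\V$, for every $h$.
\end{lemma}

\begin{proof}
The kernel $\varkappa(t)=\lambda\sech^2(\lambda t)$ has Fourier transform $(\pi\xi/\lambda)/\sinh(\pi\xi/2\lambda)$. Since $\sigma>\pi/2\lambda$, the function $1/(2\cosh(\sigma\xi)\widehat\varkappa(\xi))$ is even and Schwartz. It is therefore the transform of a real function $\theta\in L^1$.

Put $G(t)=F'(t+i\sigma)+F'(t-i\sigma)$. Shifting contours gives $\widehat G=2\cosh(\sigma\xi)\widehat{F'}$, so $F'=\varkappa*\theta*G$. Hence
\[
F(t)=c_0+\int_\R\tanh(\lambda(t-b))\,(\theta*G)(b)\,db,
\qquad |c_0|+\|\theta*G\|_1\le C\|F\| .
\]
The integral is a uniform limit of finite sums with the same bound on the coefficients, and constants are obtained from neurons with $a_i=0$. Finally, if $a\perp\e_k$, then $a\cdot z$ does not change along the motion, so the displacements of successive steps add exactly.
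\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $E\subset\R$ be compact and nonempty, let $D\ge1$, and put $U=E+[-D,D]$. Let $f$ be real on $U$, holomorphic near $U+i[-2\sigma,2\sigma]$, and bounded by $M$ on that set. Then there is a profile $\tilde f$ with
\[
\|\tilde f\|\le CM|U|,\qquad \sup_\R|\tilde f|\le CM,\qquad
\sup_E|\tilde f-f|\le CM|U|e^{-D^2}.
\]
\end{lemma}

\begin{proof}
For $|\Im t|<2\sigma$ define
\[
\tilde f(t)=\frac1{2\pi i}\Bigl(\int_{U-2i\sigma}-\int_{U+2i\sigma}\Bigr)
f(\zeta)\,\frac{e^{-(\zeta-t)^2}}{\zeta-t}\,d\zeta .
\]
This function is real on $\R$. For $|\Im t|\le\sigma$, the kernel and its $t$-derivative are bounded by $Ce^{-(\Re(\zeta-t))^2}$. This gives the first two estimates. For $t\in E$, Cauchy's formula expresses $f(t)-\tilde f(t)$ as the integral over the vertical sides of at most $|U|$ rectangles. These sides are at distance at least $D$ from $t$, which gives the third estimate.
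\end{proof}

We treat the coordinates of the state as \textbf{registers}. From now on $B$ is a large integer, and
\begin{equation}
r=16d,\qquad N=B^r,\qquad m=(2w+1)r,\qquad Q=8B .
\end{equation}

\begin{definition}[Executable Task]
A \textbf{task} assigns a nonempty set of allowed results in $\R^w$ to each state in its domain. It may depend on $B$ and on further data. It is \textbf{executable} if for every $A>0$ there is a constant $C_A$ with the following property. For all $B\ge C_A$, all data and all $h$, some network of depth at most $C_AN$ sends each state of the domain to within $e^{-AN}$ of an allowed result. A map is a task with one allowed result.
\end{definition}

\begin{lemma}[Composition]\label{lem:comp}
A composition of a bounded number of executable tasks is executable, provided the allowed results of each lie in the domain of the next.
\end{lemma}

\begin{proof}
It suffices to treat two tasks. Execute the second with accuracy $e^{-(A+1)N}$, by a network of depth at most $C'N$. That network is $e^{\lambda C'N}$-Lipschitz. It is therefore enough to execute the first with accuracy $e^{-(A+1+\lambda C')N}$.
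\end{proof}

\section{Main Results}

\subsection{Basic Operators}

In the following tasks, registers that are not mentioned are arbitrary and remain unchanged.

\begin{theorem}[Elementary Operations]\label{thm:basic}
Fix $c\ge1$.
\begin{enumerate}
\item[(a)] If $|\log\kappa|\le cN$, the dilation $z_k\leftarrow\kappa z_k$ is executable on $\{|z_k|,|\kappa z_k|\le cN\}$. The erasure $z_k\leftarrow0$ is executable on $\{|z_k|\le cN\}$.
\item[(b)] Let $E\subset[-B^2,B^2]$ be compact. Let $F$ be holomorphic on the complex $B^{-3}$-neighborhood of $E$, real at real points, and bounded by $M\le B^3$. For each fixed $A$ and large $B$ there is $\tilde F:\R\to\R$ with
\[
\sup_E|\tilde F-F|\le e^{-AN},\qquad \sup_\R|\tilde F|\le CM,
\]
such that $z_k\leftarrow z_k\pm\tilde F(z_i)$, $i\ne k$, is executable on $\{|z_i|\le B^2\}$. The constant $C$ does not depend on $A$. In particular, the following task is executable on that domain: add $F(z_i)$ to $z_k$ if $z_i\in E$, and otherwise add any number of modulus at most $CM$.
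\item[(c)] Let $G$ be a sum of at most $N^c$ terms $\gamma\cos(\omega\cdot z+\varphi)$ with $|\gamma|\le c$ and $|\omega|\le cN$. For large $B$ there is a function $\tilde G$ such that $|\tilde G-G|\le e^{-N^2/2}$ on $\{|z|\le cN\}$ and $e^{-CN}\tilde G\,\e_k\in\overline\V$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider the profiles
\[
F_n(t)=\int_0^t\bigl(1-\tanh^{2n}(u/2\sigma)\bigr)\,du,\qquad n\ge1 .
\]
On the strip $|\Im u|\le\sigma$ we have $|\tanh(u/2\sigma)|\le1$, so $|F_n'(u)|\le\min\{2,n|\sech^2(u/2\sigma)|\}$. Thus $\|F_n\|\le C\log(n+1)$. On $[-\rho,\rho]$ we have $|F_n(t)-t|\le\rho e^{-AN}$ if
\[
n=\bigl\lceil AN/\log\coth(\rho/2\sigma)\bigr\rceil .
\]

Write $\kappa$ as a product of $O(N)$ factors in $[\frac12,2]$, all on the same side of $1$ and all but one equal to $2$ or $\frac12$. For each factor, let $\rho$ bound the register during that stage, and take $n$ as above. Put $T=\lceil C\log(n+1)\rceil$. By Lemma~\ref{lem:rep}, the field $\tau F_n(z_k)\e_k$ lies in $\overline\V$ when $|\tau|\le1/T$. Choose $\tau$ in this range so that the linear field $\tau z_k\e_k$ produces the required factor in time $T$. This is possible because $(1+h/T)^{T/h}\ge2$ and $(1-h/T)^{T/h}\le\frac12$, and likewise for $h=0$.

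Since $|F_n'|\le1$ on $\R$, each stage is $e$-Lipschitz. The total error is thus at most $e^{(C-A)N}$, with $C$ independent of $A$.

The bounds $\rho$ may be taken to be distinct terms of the sequence $4cN2^{-j}$, $0\le j\le CN$. For $\rho>1$ we have $T\le C_A(\rho+\log N)$. For $\rho\le1$ we have $\log\coth(\rho/2\sigma)\ge C^{-1}\log(2/\rho)$. The total depth is therefore at most
\[
C_AN+C\sum_{1\le j\le CN}\log(2+C_AN/j)\le C_A'N .
\]
Erasure with accuracy $e^{-AN}$ is obtained from a dilation by $e^{-(A+1)N}$.

(b) Put $D=\sqrt{(A+1)N}$ and $Z=2DB^3$. Apply Lemma~\ref{lem:loc} to $f=F(\cdot/Z)$ and the set $ZE$, and let $\tilde F=\tilde f(Z\,\cdot)$. Here $M|U|\le C_AB^8\sqrt N\le C_AN$, so both estimates hold and $\|\tilde f\|\le C_AN$. Dilate $z_i$ by $Z$, apply the shear with profile $\pm\tilde f$, and dilate back. Part (a) applies because $ZB^2\le N$ for large $B$.

(c) Each term is a function of $a\cdot z$ for a unit vector $a$. Apply Lemma~\ref{lem:loc} to it with $E=[-cN,cN]$, $D=N$ and $M=ce^{2\sigma cN}$. Then sum over the terms and use Lemma~\ref{lem:rep}.
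\end{proof}

Part (b) allows us to add one register to another. It also applies on $E=[-1,1]$ to uniformly bounded polynomials of degree at most $B$, since Bernstein's inequality bounds them on the $B^{-3}$-neighborhood. We record two consequences for registers of bounded size. Each uses two further registers that are initially zero.
\begin{itemize}
\item \textbf{Products.} We can compute $z_iz_j=\frac12\bigl((z_i+z_j)^2-z_i^2-z_j^2\bigr)$.
\item \textbf{Fast cosines.} We can compute $\cos(\omega z_i+\varphi)$ for $|\omega|\le B^l$ and bounded $l$. First compute $\cos(B^{-l}(\omega z_i+\varphi))$. Then apply the Chebyshev polynomial $T_B$ a total of $l$ times, alternating between the two registers and erasing the old value each time.
\end{itemize}

\subsection{Table Operators}

In depth $O(N)$ the states can fill a box of side $N$. By Theorem~\ref{thm:basic}(c), one block resolves distances $1/N$ in that box, at an amplitude that $O(N)$ further blocks can restore. This gives room for $N^{2w}$ numbers. To use all of it, every register must carry part of the address while keeping its previous content.

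For a string $\alpha=(\alpha_1,\dots,\alpha_l)$ of digits in $\{0,\dots,B-1\}$, define its \textbf{code} by
\[
\code\alpha=\sum_{j=1}^l\alpha_jQ^{1-j}\in\alpha_1+[0,\tfrac17].
\]
The empty string has code $0$.

Fix $A'$ and put $\eta=e^{-A'N}$. Apply Theorem~\ref{thm:basic}(b) to the function equal to $t-l$ near each interval $[l-\frac14,l+\frac14]$, where $l\in\Z$ and $|l|\le B$. Put $S(t)=t-\tilde F(t)$. Then $S$ is within $\eta$ of the nearest integer on these intervals. Moreover, $|S(t)-t|\le C$ on $\R$, with $C$ independent of $A'$. The \textbf{transfer} from $z_i$ to $z_j$ is the bijection
\begin{equation}\label{eq:transfer}
z_j\leftarrow z_j/Q,\qquad z_j\leftarrow z_j+S(z_i),\qquad
z_i\leftarrow z_i-S(z_j),\qquad z_i\leftarrow Qz_i .
\end{equation}
Two properties follow directly.
\begin{enumerate}
\item[(T1)] Suppose the two registers are within $\varepsilon\le\frac1{20}$ of codes, and the string in $z_i$ is nonempty. Then the first digit of that string moves to the front of the other string. The new errors are at most $Q(\varepsilon+\eta)$.
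\item[(T2)] For arbitrary contents with $|z_i|,|z_j|\le cQ$, all intermediate and final values are at most $(c+C)Q$ in modulus, for large $B$. Indeed, before the last dilation we have $|z_i|\le c+C$.
\end{enumerate}

\begin{theorem}[Table Lookup]\label{thm:table}
Let $w\ge3$, fix $c$, and let $\gamma:\{0,\dots,B-1\}^{2wr}\to[-1,1]$ be arbitrary. The following task is executable on $\{\max_i|z_i|\le cB\}$. If $z_1=\code\alpha$ for a string of length $2wr$, add $\gamma(\alpha)$ to $z_2$. Otherwise add any number in $[-1,1]$ to $z_2$. In both cases leave all other registers unchanged.
\end{theorem}

\begin{proof}
Given $A$, we choose $A'>A$ below. Let $\Phi$ be the following bijection.
\begin{enumerate}
\item Multiply $z_2,\dots,z_w$ by $\eta$.
\item Make $2r$ transfers from $z_1$ to $z_3$. Add $z_3$ to $z_2$, and then multiply $z_3$ by $\eta$.
\item For each $j=3,\dots,w$, make $2r$ transfers from $z_1$ to $z_j$.
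\item Multiply every register by $\theta=Q^{2r-1}/N$.
\end{enumerate}
No other register is ever modified by a function of $z_2$. Hence
\begin{equation}\label{eq:equiv}
\Phi(z+t\e_2)=\Phi(z)+\theta\eta t\,\e_2\qquad(z\in\R^w,\ t\in\R).
\end{equation}
By (T2), all values in steps 1--3 are $O(B)$ on the domain, and $|\Phi(z)|\le C_1N$. These constants do not depend on $A'$.

Suppose that $z_1=\code\alpha$. By (T1), after step 3 each register is within $N^C\eta$ of the code of a string of length $2r$. These $w$ strings determine $\alpha$. Put $J=Q^{2r}=8^{2r}N^2$. Then $\Phi(z)$ is within $N^C\eta$ of a point
\[
p(\alpha)\in N^{-1}\{0,\dots,J-1\}^w,
\]
and the map $p$ is injective. Define
\[
G(z)=\sum_\alpha\gamma(\alpha)\prod_{i=1}^w
\left(\frac{\sin\bigl(\pi N(z_i-p_i(\alpha))\bigr)}
{J\sin\bigl(\pi N(z_i-p_i(\alpha))/J\bigr)}\right)^{2}.
\]
The factors are normalized Fej\'er kernels, whose $J$ translates form a nonnegative partition of unity. Thus $|G|\le1$ and $G(p(\alpha))=\gamma(\alpha)$. The function $G$ is a trigonometric polynomial with at most $(2J)^w$ terms and with frequencies at most $2\pi N$ in each variable. In particular, it is $CN$-Lipschitz.

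Take $\tilde G$ from Theorem~\ref{thm:basic}(c), on the ball of radius $(C_1+1)N$. Choose $A'$ so large that $\theta\eta\tilde G\e_2\in\overline\V$, and let $K$ be the network of depth one with this field. It changes only $z_2$. For $|z|\le C_1N$ it moves $z$ by at most $2\theta\eta$, so
\[
K(z)=z+\theta\eta\bigl(G(z)+O(N^C\eta)\bigr)\e_2 .
\]
By \eqref{eq:equiv}, on the whole domain,
\[
\Phi^{-1}K\Phi(z)=z+\bigl(G(\Phi(z))+O(N^C\eta)\bigr)\e_2 .
\]
This is within $O(N^C\eta)$ of an allowed result.

For this fixed $A'$, the map $\Phi^{-1}K\Phi$ is a composition of a bounded number of executable maps. Their range conditions hold on the way back too, since every register except $z_2$ retraces its earlier values, and $z_2$ ends at size $O(B)$. Lemma~\ref{lem:comp} completes the proof.
\end{proof}

\subsection{Sign Extraction in Deep Networks}

Each table entry is delivered with accuracy $e^{-AN}$, so it can hold $N$ signs. This supplies the last power of $N$. Note that $B^m=N^{2w+1}$.

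\begin{theorem}[Retrieval of Signs]\label{thm:sign}
Let $w\ge4$, fix $c$, and let $u_1,\dots,u_4$ be four of the registers. Let $\beta:\{0,\dots,B-1\}^m\to\{\pm1\}$ be arbitrary. The following task is executable on the states with $\max_i|z_i|\le cB$ and $u_2=u_3=u_4=0$. If $u_1=\code\alpha$ for a string of length $m$, replace $u_1$ by $\beta(\alpha)$. Otherwise replace it by any number of modulus at most $C$. Leave all other registers unchanged.
\end{theorem}

\begin{proof}
\textbf{Encoding.} The functions $F(t)=(12t^2-3)e^{-t^2}$ and $H(t)=te^{-t^2}$ are profiles. On each interval $I_\pm=\pm[\frac14,\frac34]$, the function $F$ is strictly monotone and its range contains $[-2,2]$. Let $\phi_\pm:[-2,2]\to I_\pm$ be the inverse branches.

Put $n=Q^r=8^rN$, and take signs $\epsilon_0,\dots,\epsilon_{n-1}$. With the convention $\xi_{-1}=\xi_n=0$, the map
\[
(\xi_k)_{0\le k<n}\longmapsto\bigl(\phi_{\epsilon_k}(\xi_{k+1}-\xi_{k-1})\bigr)_{0\le k<n}
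\]
sends $\prod_kI_{\epsilon_k}$ continuously into itself. By Brouwer's theorem it has a fixed point. Thus there is $\xi_0\in[-1,1]$ for which the recurrence
\begin{equation}\label{eq:rec}
\xi_{-1}=0,\qquad \xi_{k+1}=\xi_{k-1}+F(\xi_k)
\end{equation}
satisfies $\xi_k\in I_{\epsilon_k}$ for all $0\le k<n$. We say that $\xi_0$ encodes these signs.

\textbf{Loading.} Split $\alpha=(\alpha',\alpha'')$, where $\alpha'$ has length $r$. Make $r$ transfers from $u_1$ to $u_2$. By (T1) and (T2), with $A'$ arbitrarily large, this is an executable task that is exact on codes and otherwise leaves values of size $O(B)$. On codes we now have $u_1=\code{\alpha''}$, and $k(\alpha'):=Q^{r-1}u_2$ is an integer in $[0,n)$ that determines $\alpha'$.

For each $\alpha''$, let $\gamma(\alpha'')$ encode signs with $\epsilon_{k(\alpha')}=\beta(\alpha',\alpha'')$ for all $\alpha'$. Use Theorem~\ref{thm:table} to put $\gamma(\alpha'')$ into $u_3$. Erase $u_1$, and multiply $u_2$ by $4Q^{r-1}$.

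\textbf{Reading.} The shears $u_4\leftarrow u_4+F(u_3)$ and $u_3\leftarrow u_3+F(u_4)$, applied alternately, carry out \eqref{eq:rec}. For each $0\le k<n$, when $\xi_k$ is in a register, apply the shear
\[
u_1\leftarrow u_1+H(\xi_k+u_2-4k).
\]
By Lemma~\ref{lem:rep}, each of these shears has bounded depth. The whole loop is therefore a network of depth $O(N)$.

Suppose the input was a code. The term with $k=k(\alpha')$ has sign $\beta(\alpha)$ and modulus in $[0.23,0.43]$. The other terms total at most $2\sum_{l\ge1}H(4l-\frac34)<0.01$. Hence $\beta(\alpha)H(u_1)\in[0.1,0.5]$.

For every input, all registers have size $O(N)$ and $|H(u_1)|\le\frac12$. Erase $u_2,u_3,u_4$, put $H(u_1)$ into $u_2$, and erase $u_1$. Add the sign of $u_2$ to $u_1$ by Theorem~\ref{thm:basic}(b), with $E=\{0.1\le|t|\le0.5\}$. Finally, erase $u_2$.
\end{proof}

\section{Approximation at Fractional Smoothness}

For $w\ge d+5$ we use the input registers $x_1,\dots,x_d$, four work registers $u_1,\dots,u_4$, and the output register $y=z_w$.

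\begin{lemma}[Adding a Signed Sum of Bumps]\label{lem:pass}
Let $w\ge d+5$. Fix $c$, an integer $K\ge1$, and functions $\psi_1,\dots,\psi_d\in C^K(\R)$ supported in $[-\frac18,\frac18]$. Put $n=B^{m/d}$. Let $0<\nu\le n$, $\tau\in[0,1]^d$ and $|\gamma|\le c$, and let $\beta:\Z^d\to\{\pm1\}$ be $n$-periodic in each variable. Define
\[
\Sigma(x)=\gamma\sum_{j\in\Z^d}\beta(j)\prod_{i=1}^d\psi_i(\nu x_i-\tau_i-j_i).
\]
For large $B$, there is a network of depth at most $CN$ that adds $\Sigma(x)$ to $y$, erases the work registers and preserves the others, with error at most $CB^{-K}$ on $\{\max_i|z_i|\le c\}$.
\end{lemma}

\begin{proof}
Call $x$ \emph{regular} if there is $j\in\Z^d$ with $|\nu x_i-\tau_i-j_i|\le\frac18$ for all $i$. Begin by erasing the work registers.

\textbf{The address.} Consider the intervals
\[
E_a=\{\cos(2\pi(a+t)/B):\tfrac18\le t\le\tfrac38\},\qquad a=0,\dots,B-1 .
\]
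They are at mutual distance at least $B^{-2}/C$. Indeed, in the formula
$\cos\varphi-\cos\varphi'=-2\sin\frac{\varphi+\varphi'}2\sin\frac{\varphi-\varphi'}2$,
both half-angles are at distance at least $\pi/4B$ from $\pi\Z$. Hence Theorem~\ref{thm:basic}(b) applies to functions that are constant on each $E_a$.

Treat the coordinates $x_i$ in turn. Set $u_2=(\nu x_i-\tau_i)/n$, and repeat the following for $l=0,\dots,m/d-1$. For regular $x$, the number $nu_2$ is within $\frac18$ of $B^lj'$ for an integer $j'$. Using $u_3$ and $u_4$, compute the fast cosine
\[
\cos\bigl(2\pi(nu_2B^{-l}+\tfrac14)/B\bigr).
\]
It lies in $E_a$, where $a=j'\bmod B$. Subtract $aB^l/n$ from $u_2$, which gives the required property at step $l+1$. Add $aQ^{-(i-1)m/d-l}$ to $u_1$, and erase $u_3,u_4$. Erase $u_2$ after the last step.

For regular $x$, the register $u_1$ now holds the code of the $m$ base-$B$ digits of $j\bmod n$. For every $x$, the register $u_2$ stays bounded and $|u_1|\le CB$. Theorem~\ref{thm:sign} replaces $u_1$ by $\beta(j)$ for regular $x$, and by a bounded number otherwise.

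\textbf{The bump.} Put $F_i(t)=\psi_i(\arcsin(t)/2\pi)$, so that $F_i\in C^K([-1,1])$. Fix a smooth function $\chi$ that equals $0$ on $[-1,0]$ and $1$ on $[2^{-1/2},1]$. Then
\[
\sum_{l\in\Z}\psi_i(t-l)=F_i(\sin2\pi t)\,\chi(\cos2\pi t).
\]
By Jackson's theorem, $F_i$ and $\chi$ are within $CB^{-K}$ of polynomials of degree at most $B$. Evaluate these polynomials at the fast sines and cosines with $t=\nu x_i-\tau_i$, and multiply $u_1$ by each of the $2d$ values in turn. The registers $u_2,u_3,u_4$ suffice for this. Add $\gamma u_1$ to $y$, and erase the work registers.

The increment is within $CB^{-K}$ of $\Sigma(x)$ for regular $x$. The same holds for other $x$, since one of the exact factors then vanishes. The number of tasks is bounded, so Lemma~\ref{lem:comp} applies.
\end{proof}

\begin{theorem}[Direct Estimates]\label{thm:upper}
If $w\ge d+1$, then $E_L\le CL^{-2s}$. If $w\ge d+5$, then $E_L\le CL^{-(2w+1)s/d}$.
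\end{theorem}

\begin{proof}
We may assume that $L$ is large. Extend $f\in\mathcal H^s$ to a function of bounded $C^s$ norm supported in $(-1,2)^d$.

For the first estimate, Jackson's theorem gives a $3$-periodic trigonometric polynomial $P$, of degree at most $N^2$ in each variable, that is within $CN^{-2s}$ of $f$ on the cube. Dilate the input registers by $N$. Apply Theorem~\ref{thm:basic}(c) to $G(z)=P(z_1/N,\dots,z_d/N)$, and run the field $e^{-CN}\tilde G\e_w$ for unit time. Then dilate $z_w$ by $e^{CN}$. The depth is $O(N)$ and the error is $O(N^{-2s})$.

For the second estimate, fix an integer $K\ge2m(s+2)/d$. We use the standard expansion in compactly supported wavelets of class $C^K$ \cite{Daubechies,Meyer}:
\[
f(x)=\sum_{k\ge0}\sum_\psi\sum_{j\in\Z^d}c_{k,\psi,j}\,\psi(2^kx-j),
\qquad |c_{k,\psi,j}|\le C_02^{-ks}.
\]
The series converges uniformly. Here $\psi$ ranges over $2^d$ tensor products of univariate functions, all supported in $[-D/8,D/8]$ for some integer $D$.

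Write each coefficient as $C_02^{-ks}\sum_{l\ge1}\pm2^{-l}$. Given a large integer $\ell$, keep the terms with $k\le\ell$ and $l\le(s+1)(\ell-k)+1$. The error is at most
\[
C2^{-\ell s}+C\sum_{k\le\ell}2^{-ks}2^{-(s+1)(\ell-k)}\le C2^{-\ell s}.
\]

Group the retained terms by $k$, $l$, $\psi$ and the residue of $j$ modulo $D$. At level $k$ take
\[
\bar k=\max\{k,\ell/2\},\qquad B=\bigl\lceil(8\cdot2^{\bar k})^{d/m}\bigr\rceil,\qquad \nu=2^k/D .
\]
Then $n\ge8\cdot2^k$, so the indices of the bumps that meet $[0,1]^d$ are distinct modulo $n$. On the cube, each group is therefore a function $\Sigma$ as in Lemma~\ref{lem:pass}. Apply the corresponding networks one after another. Since $N\le C2^{\bar kd/(2w+1)}$, the total depth is at most
\[
C\sum_{k\le\ell}(\ell-k+1)\,2^{\bar kd/(2w+1)}\le C\,2^{\ell d/(2w+1)}.
\]

There are $O(\ell^2)$ groups, and each network has error $O(2^{-(s+2)\ell})$. The sum of the amplitudes $\gamma$ is bounded. By induction, the state stays in a fixed bounded set and the input registers drift by $O(\ell^22^{-(s+2)\ell})$. Each $\Sigma$ is $C2^\ell$-Lipschitz, so these errors change the output by $O(\ell^42^{-(s+1)\ell})$. The total error is thus $O(2^{-\ell s})$. Choose the largest $\ell$ for which the depth bound is at most $L$, and pad with zero fields.
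\end{proof}

\section{Moving Charts and Entropy in Infinite Domains}

Describing each unit of depth separately, on a ball of radius about $L$, would take $L^{2w+2}$ bits. We save a factor $L$ because a neuron deforms space only near one hyperplane. A chart that moves with the states therefore remains usable for a long time on average.

\begin{theorem}[Entropy Bound]\label{thm:entropy}
Let $1\le R\le(1+\sqrt w)L$, $0<\varepsilon\le\frac12$ and $X\subset\R^w$. Consider the networks of depth $L$ whose trajectories from $X$ stay in $\{|z|\le R\}$. Their restrictions to $X$ can be covered by $2^{\mathsf b}$ balls of radius $\varepsilon$ in the uniform norm, where
\[
\mathsf b\le C\,R^{w-1}L\,\bigl(L+\log(1/\varepsilon)\bigr)^{w+1}.
\]
\end{theorem}

\begin{proof}
Let $\Psi_k$ be the part of the network between times $k$ and $k+1$. Let $X_k$ be the image of $X$ at time $k$.

\textbf{Step 1: strain.} Write the field in use at time $t$ as $V_t=\sum_iv_i\tanh(a_i\cdot z+b_i)$, now with $|a_i|\le\lambda$. Put
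\[
\omega_t(p)=\sum_i|v_i|\,|a_i|\sech^2(a_i\cdot p+b_i),\qquad p\in\R^w .
\]
Then $\omega_t\le\lambda$ and $\omega_t(p)\le e^{2\lambda|p-p'|}\omega_t(p')$. Integrating each term first in the direction $a_i$ gives
\[
\int_{|p|\le R+1}\omega_t(p)\,dp\le CR^{w-1}.
\]

For complex $\zeta$ with $|\Im\zeta|\le1/\lambda$, we have $|V_t(\zeta)|\le2$ and $\|DV_t(\zeta)\|\le4\omega_t(\Re\zeta)$. Put $\rho=\min\{1,1/\lambda\}e^{-4\lambda}$. A trajectory that starts with $|\Im\zeta|<\rho$ stays in that region for unit time and moves by at most $2$. Hence $\Psi_k$ is holomorphic for $|\Im\zeta|<\rho$, and the chain rule gives
\begin{equation}\label{eq:strain}
\|D\Psi_k(\zeta)-I\|\le\mu_k(p):=C\int_k^{k+1}\omega_t(p)\,dt
\qquad(|\Re\zeta-p|\le3,\ |\Im\zeta|<\rho).
\end{equation}
Choose a constant $\Lambda$ with $2(1+\mu_k)\le\Lambda$ for all networks. Then fix $\delta>0$ with $(3+6\sqrt w)\Lambda\delta<\rho/3$. For each $\frac34\delta$-separated subset $P$ of $\{|z|\le R\}$, comparison with the integral gives
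\begin{equation}\label{eq:sum}
\sum_{p\in P}\mu_k(p)\le CR^{w-1}.
\end{equation}

For real $z$ and $p$ we also have
\begin{equation}\label{eq:sep}
\min\{1,|\Psi_k(z)-\Psi_k(p)|\}\ge(1-\mu_k(p))\min\{1,|z-p|\}.
\end{equation}
If $|z-p|\le3$, this follows from \eqref{eq:strain}. Otherwise it holds because each point moves by at most $1$.

\textbf{Step 2: tracers.} A \emph{tracer} born at time $k$ is an orbit $p=(p_j)_{j\ge k}$ with $p_k\in X_k$ and $p_{j+1}=\Psi_j(p_j)$. It is \emph{active} at time $l\ge k$ if $\sum_{k\le j<l}\mu_j(p_j)\le\frac14$. It \emph{retires} at the first time when this fails.

At each time $l=0,\dots,L$, add new tracers one by one, at points of $X_l$ whose distance from all active tracers is at least $\delta$. Stop when no such point remains. Every point of $X_l$ is then within $\delta$ of an active tracer.

Apply \eqref{eq:sep} to two active tracers, from the birth of the one added later. It shows that active tracers are $\frac34\delta$-separated. Each retirement uses more than $\frac14$ of the sums in \eqref{eq:sum}, taken over active tracers and all $k$. Hence there are at most $CR^{w-1}L$ retirements. At most $CR^w$ tracers are active at time $L$. The total number of tracers is therefore at most $CR^{w-1}L$.

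\textbf{Step 3: charts.} For a tracer $p$ born at time $k$, put
\[
H^p_l(u)=\Psi_{l-1}\circ\dots\circ\Psi_k(p_k+u)-p_l .
\]
Suppose $p$ is active at time $l$. By induction from \eqref{eq:strain}, this map is holomorphic on $|u|<\rho/2$, and $\|DH^p_l-I\|\le e^{1/4}-1<\frac13$. By the contraction principle, it has a holomorphic $\frac32$-Lipschitz inverse on the ball of radius $\rho/3$.

Now suppose $p$ retires at time $l$. Then $H_l^p$ is still holomorphic on $|u|<\rho/2$, and it is $\frac23\Lambda$-Lipschitz. Call $p'$ a \emph{successor} of $p$ if $p'$ is active at time $l$ and $|p'_l-p_l|\le3\Lambda\delta$. By separation, $p$ has a bounded number of successors. For each of them, the transition map
\[
G_{pp'}(u)=(H^{p'}_l)^{-1}\bigl(p_l-p'_l+H^p_l(u)\bigr)
\]
is holomorphic near the polydisc $\Delta=\{\max_i|u_i|\le6\delta\}$. It is bounded by $1$ and $\Lambda$-Lipschitz there.

\textbf{Step 4: the description.} Put $\eta=\frac18\delta\varepsilon(\Lambda+1)^{-L-2}$. Record the following data:
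\begin{itemize}
\item the positions of the tracers born at time $0$, with accuracy $\eta$;
\item the list of successors of each retiring tracer;
\item the maps $G_{pp'}$, and the final maps $p_L+H^p_L$ of the tracers active at time $L$, with accuracy $\eta$ on $|u|\le3\delta$.
\end{itemize}
Each of these maps is bounded by $CL$ on $\Delta$. By Cauchy's estimates, it suffices to keep its Taylor polynomial of degree $O(\log(1/\eta))$, with $O(\log(1/\eta))$ bits per coefficient. Each successor list takes $O(\log(L+1))$ bits. The description therefore has at most $CR^{w-1}L\log^{w+1}(1/\eta)$ bits.

\textbf{Step 5: decoding.} We represent the trajectory of $z\in X$ as $p_l+H^p_l(u)$, where $p$ is the current tracer and $|u|\le2\delta$. The vector $u$ stays fixed until $p$ retires. The decoder knows $p$ and an approximation $\tilde u$. It starts with the tracer whose recorded initial position is nearest to $z$. When $p$ retires, it evaluates the recorded transition maps at $\tilde u$. It keeps the value of least norm, together with the corresponding successor.

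There are at most $L$ transitions, and each changes an error bound $\epsilon$ into $\Lambda\epsilon+\eta$. All errors thus stay below $\delta\varepsilon/4$, provided the condition $|u|\le2\delta$ persists.

To check that condition, note that the true state at a retirement lies in $X_l$ and is within $2\Lambda\delta$ of $p_l$. It is within $\delta$ of an active tracer $p'$, which must therefore be a successor. For this successor, $|G_{pp'}(u)|\le\frac32\delta$. The successor chosen by the decoder thus has a true coordinate of norm at most $\frac32\delta+2\cdot\frac\delta4=2\delta$.

The recorded final map now gives $\Psi(z)$ to within $\varepsilon$. The decoded function depends only on the description, which proves the theorem.
\end{proof}

\section{The Exact Depth Theorem}

\begin{theorem}[Exact Depth Rate]\label{thm:main}
Let $s>0$, $d\ge1$ and $w\ge d+5$. There are constants $c,C>0$, depending only on $s,d,w,\lambda$, such that
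\begin{equation}
c\,L^{-(2w+1)s/d}\le E_L\le C\,L^{-(2w+1)s/d}
\end{equation}
for every $L\ge1$, every $q>0$ and every step $h\in\{0,1,\frac12,\frac13,\dots\}$.

The lower bound holds for all $w\ge d$. If only networks whose states stay in $\{|z|\le R\}$ are allowed, where $1\le R\le L+\sqrt d$, then the worst-case error is at least $c\,(R^{w-1}L^{w+2})^{-s/d}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Every network keeps its states in the ball of radius $L+\sqrt d$, so it remains to prove the last assertion.

For each $n$, signed sums of $n^d$ disjoint smooth bumps give $2^{n^d}$ functions in $\mathcal H^s$ at mutual distance at least $5\varepsilon$, where $\varepsilon=cn^{-s}$. Take
\[
n=\bigl\lceil C'(R^{w-1}L^{w+2})^{1/d}\bigr\rceil .
\]
Then $\log(1/\varepsilon)\le C(L+\log C')$. For a large constant $C'$, the number $n^d$ exceeds the bound in Theorem~\ref{thm:entropy}. If every one of these functions were within $\varepsilon$ of an allowed output, two of them would be within $4\varepsilon$ of each other. This is a contradiction.
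\end{proof}

\begin{theorem}[Exact Capacity]\label{thm:capacity}
Let $w\ge4$ and $1\le d\le w$, and let $L$ be large. For $e^{-L}\le\varepsilon\le\frac12$, the logarithm of the uniform $\varepsilon$-covering number of $\mathcal N_L$ has exact order $L^{2w+1}$. So does the fat-shattering dimension of $\mathcal N_L$ at margin $\frac12$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:entropy} gives the upper bound on the entropy. Shattering $M$ points with margin $\frac12$ produces $2^M$ functions at mutual distance at least $1$. Hence the same theorem bounds the fat-shattering dimension.

For the lower bounds, take the $N^{2w+1}$ inputs $(\code\alpha/B,0,\dots,0)$, where $\alpha$ has length $m$. Dilate $z_1$ by $B$, apply Theorem~\ref{thm:sign} with $u_1=z_1$, and add $z_1$ to $z_w$. This realizes every choice of values $\pm1$ on these inputs, to within $e^{-N}$, in depth $O(N)$.
\end{proof}

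\begin{corollary}[Steepness and Biases]\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] Let $h=0$ and $w\ge d+5$. For $\lambda\ge1$ and $L\ge L_0$, the error $E_L$ has exact order $(\lambda L)^{-(2w+1)s/d}$. The constants and $L_0$ depend only on $s,d,w$.
\item[(b)] Let $w\ge d+6$, and require also $|b_i|\le1$ in \eqref{eq:V}. Then the error lies between $cL^{-(2w+1)s/d}$ and $CL^{-(2w-1)s/d}$, where $C$ may depend on $q$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The function $\lambda z(t/\lambda)$ is a trajectory of a network of steepness $1$, with time horizon $\lambda L$ and initial state $(\lambda x,0)$. Theorem~\ref{thm:entropy} applies to it with depth $\lceil\lambda L\rceil$, and gives the lower bound as before.

For the upper bound, work at steepness $1$ and take $N\ge\lambda$. Dilate the inputs by $1/\lambda$, apply Theorem~\ref{thm:upper} at depth $N$, and dilate the output by $\lambda$. The total depth is $O(N)$. For $L\ge L_0$ we may therefore take $N$ of order $\lambda L$.

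(b) Apply Theorem~\ref{thm:upper} in dimension $w-1$ and at steepness $\lambda/2$. This gives a network of the form \eqref{eq:V} with $|a_i|\le\frac12$. Clip its biases to $[-C_1L,C_1L]$. For large $C_1$, this changes the fields by at most $e^{-(\lambda+1)L}$ on the ball of radius $L+\sqrt d$. It therefore changes the output by at most $Le^{-L}$.

Before running this network, move the spare coordinate to $2C_1L$ by a constant field, which takes depth $O(L)$. Each bias can now be replaced by a weight of modulus at most $\frac12$ on that coordinate. The lower bound follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Results}

The theorems above give the following picture.
\begin{itemize}
\item \textbf{Depth convergence (Theorem~\ref{thm:main}):} For $w\ge d+5$, the depth needed for accuracy $\varepsilon$ on $\mathcal H^s$ has order $\varepsilon^{-d/((2w+1)s)}$.
\item \textbf{A dimension-free exponent (Theorem~\ref{thm:upper}):} One extra coordinate already gives the rate $L^{-2s}$. In this model, that proves a depth rate of the kind proposed in \cite{SS}.
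\item \textbf{Capacity (Theorem~\ref{thm:capacity}):} For $w\ge4$ the entropy has order $L^{2w+1}$, although the number of neurons is unrestricted.
\item \textbf{Infinite domains (Theorem~\ref{thm:main}):} The optimal order can be attained only if some hidden states reach size of order $L$, even though the inputs lie in a unit cube.
\item \textbf{One neuron:} By the Lie--Trotter formula, the flow of a convex combination of fields is a limit of flows that switch among them. The results for $h=0$ therefore also hold for
\[
\dot z=v(t)\,g_{q,\lambda}\bigl(a(t)\cdot z+b(t)\bigr),\qquad |v(t)|,|a(t)|\le1 .
\]
\end{itemize}

\section{Conclusions}

The exponent $2w+1$ has three sources:
\begin{enumerate}
\item \textbf{Volume:} In time $L$, the states spread over a region of volume of order $L^w$.
\item \textbf{Resolution:} A signal of size $e^{-L}$ can be amplified, so frequencies up to order $L$ are usable. This gives another factor $L^w$.
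\item \textbf{Precision:} Each value carries a number of bits of order $L$.
\end{enumerate}
The entropy bound shows that no other use of the blocks gains more than a constant factor.

Some cases are not settled here. For $d+1\le w\le d+4$, we prove only that the exponent lies between $2s$ and $(2w+1)s/d$. For bounded biases, Corollary~\ref{cor}(b) leaves a gap of $2s/d$. The results do not decide the rate for a fixed number of neurons per layer with unrestricted weights. Finally, the construction has large constants and uses exponentially small quantities, so it is not a numerical method.

\section{List of Symbols, Parameters, and Function Spaces}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$g_{q,\lambda}$ & Activation with deformation $q$ and steepness $\lambda$\\
$d,\ w$ & Input dimension and state dimension\\
$L,\ h$ & Depth and step size ($h=0$ is continuous time)\\
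$\V,\ \overline\V$ & Admissible fields and their uniform closure\\
$\mathcal N_L$ & Outputs of networks of depth $L$\\
$\mathcal H^s,\ E_L$ & H\"older ball and worst-case error on it\\
$\sigma,\ \|F\|$ & Strip half-width $2/\lambda$ and norm of a profile\\
$B,\ Q$ & Number of digit values and code base $8B$\\
$r,\ N,\ m$ & $16d$, depth scale $B^r$, and address length $(2w+1)r$\\
$\code\alpha$ & Code of the digit string $\alpha$\\
$\e_k$ & The $k$-th coordinate vector\\
$\mu_k$ & Bound on the deformation between times $k$ and $k+1$\\
\hline
\end{tabular}
\end{center}

\end{document}
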